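# Cross-Validation for the Structural Dimension without Smoothness: Consistency for Almost Every Subspace when $p>2d$

Claude

*Autonomous unpublished manuscript*

## Abstract

The number $d$ of linear combinations in a dimension reduction is often chosen by cross-validation. Existing guarantees for this choice rely on smoothness of the regression function. We study unpenalized $K$-fold cross-validation over the dimension and the number of knots of a spline fit of degree $r$. The regression function is only bounded and measurable, and the errors are sub-exponential and non-degenerate. The $p$ predictors have a positive density with exponential tails that is locally constant up to a bounded factor, but may be discontinuous everywhere.

If $p>2d$ and $d\le 2r-2$, we prove that for each such density and almost every subspace in a bounded Grassmann chart, the dimension and the subspace are estimated consistently for every link function. If $d<p<2d$ and the degree is large, there is a density under which every subspace has a link for which consistency fails. No estimator is consistent without an exceptional set of subspaces. For normal predictors and $d\le 2r-1$, the exceptional set is empty. The main tool is a maximal inequality for Radon transforms.

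## Chapter 1. Introduction

Let $Y$ be a response and $X\in\mathbb R^p$ a vector of predictors. The *central mean subspace* (CMS) of Cook and Li (2002) is the smallest column space of a matrix $\beta_0$ such that
$$E(Y|X)=g(\beta_0^TX)$$
for some link function $g$. Its dimension $d$ is the *structural dimension*. The definition requires no model for $g$, which is much of its appeal. It is therefore natural to ask whether $d$ can also be found without assumptions on the form or smoothness of $g$.

### 1.1 Motivation

Razawy (2022) estimates $g$ by tensor product B-splines and chooses the dimension with the smallest cross-validated prediction error. His Theorem 6.9 states consistency for $d<8$, a link with four derivatives, and a prescribed sequence of knots. The difficulty is that all dimensions $k\ge d$ have the same limiting prediction error, so convergence of the criterion does not exclude overfitting. A larger model has more variance, but it may also have less bias, because an irrelevant predictor can carry fine-scale information about a relevant one.

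We resolve this comparison without smoothness, and with the knots chosen from the data. Under Assumptions 1–3 of Section 3.2, which are summarized in the abstract, we prove the following.

1. If $p>2d$ and $d\le 2r-2$, cross-validation is consistent outside a null set of subspaces. The null set depends on the density of $X$, but not on the link or the errors (Theorem 6.1(a)). Cubic splines cover $d\le4$.
2. If the log-density has $d/2$ derivatives of polynomial growth and $d\le 2r-1$, there are no exceptional subspaces and no condition on $p$ (Theorem 6.1(b)).
3. If $d<p<2d$ and $r\ge 8d(2d+1)$, there is a continuous density for which every subspace is exceptional (Theorem 7.1).
4. No estimator of $d$ is consistent for all densities, links and subspaces allowed by the assumptions (Theorem 7.2).

Thus a sufficient number of irrelevant predictors can take the place of smoothness.

### 1.2 Overview

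Chapter 2 reviews earlier work, and Chapter 3 defines the estimator. The proof of consistency has two parts. At a suitable resolution, each finer scale of the link carries little more energy than noise does. A larger model cannot profit from these scales if its conditional expectation given $\beta_0^TX$ has $d/2$ derivatives. Chapters 4 and 5 establish this regularity, and Chapter 6 deduces consistency. Chapter 7 contains the negative results.

## Chapter 2. A Review of Dimension Selection Literature

In this chapter we describe the closest results and the ideas that we borrow.

### 2.1 Cross-Validation

Cross-validation with a fixed splitting ratio overfits among nested linear models (Shao (1993)). For the structural dimension, consistency of kernel cross-validation is proved by Xia et al. (2002), Yin and Li (2011), and Huang and Chiang (2017). These results assume smoothness and restrict the bandwidths. Yang and Yang (2024) add a penalty that dominates a known convergence rate. Yang (2007) compares general regression procedures, assuming that the ratio of their losses stays away from one. That ratio is not available for an arbitrary link, so we work with differences of losses.

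### 2.2 Hardness and Typical Subspaces

Conditional independence is hard to test (Shah and Peters (2020)), and Sutherland (2026) rules out pointwise consistent tests even for continuous densities. Theorem 7.2 is a version of this obstruction in our model. It uses random perturbations of the kind in Robins et al. (2009).

Statements about most directions appear in dimension reduction in Hall and Li (1993), who obtain approximate linearity as $p\to\infty$. Here $p$ is fixed. The smoothness of almost every projection of one square-integrable function is classical (Falconer (1980)). We need an estimate that is uniform over all fitted splines, whose directions may depend on the true subspace. Our proof adapts the duality and overlap argument of Córdoba (1977). The exponent $d/2$ is familiar from plug-in estimation of linear functionals, see Bickel and Ritov (2003).

## Chapter 3. Problem Formulation

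We observe i.i.d. copies $(X_i,Y_i)$, $i=1,\dots,n$, from $Y=f(X)+\epsilon$, with $E(\epsilon|X)=0$.

### 3.1 The Estimator

Fix $M>0$, a degree $r\ge2$, and a number $K\ge2$ of folds of nearly equal size. For $1\le k\le p$, let $\mathcal C_k$ be the set of $(p-k)\times k$ matrices with entries in $[-M,M]$. For $C\in\mathcal C_k$ put $\beta_C=(I_k,C^T)^T$.

Let $\psi_{j,a}$, $a\in\mathbb Z^k$, be the tensor product B-splines of degree $r$ with knots $2^{-j}\mathbb Z$ on each axis. Define
$$\mathcal F_{k,j}=\Big\{x\mapsto\sum_a c_a\psi_{j,a}(\beta_C^Tx):\ C\in\mathcal C_k,\ |c_a|\le\log n\Big\}.$$
Put $q_n=\exp\sqrt{\log n}$, and call $(k,j)$ *admissible* if $2^j\ge q_n$ and $2^{jk}\le n/\log^2n$. Let $\widehat f_{k,j}^{-I}$ be a least squares fit in $\mathcal F_{k,j}$ to the data outside the fold $I$. We choose an admissible $(\widehat d,\widehat j)$ minimizing
$$CV(k,j)=\frac1n\sum_I\sum_{i\in I}\big(Y_i-\widehat f_{k,j}^{-I}(X_i)\big)^2.$$
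Refitting this model to all the data gives $\widehat f$ and $\widehat\beta$.

The criterion and the parametrization are those of Razawy (2022, Section 6.6). We also select the knots, let the coefficient bound grow, and omit his bounds on differences of coefficients.

### 3.2 Model Assumptions

Let $A$ be a fixed positive integer.

**Assumption 1** *$X$ has a density $\mu>0$ on $\mathbb R^p$, and $Ee^{|X|/A}\le A$. For all $R\ge1$, we have $\mu(x)\le A\mu(y)$ whenever $|x|,|y|\le R$ and $|x-y|\le R^{-A}$.*

**Assumption 2** *$f$ is measurable and $|f|\le A$. The CMS has dimension $d\ge1$ and is spanned by $\beta_0=\beta_{C_0}$, with $C_0\in\mathcal C_d$.*

**Assumption 3** *$E(e^{|\epsilon|/A}|X)\le A$ and $E\epsilon^2\ge1/A$.*

Assumption 1 holds for any measurable density within constant factors of a normal density or a finite normal mixture. It implies that $\mu$ is bounded below on compact sets and decays exponentially. The next assumption is used only where stated. Normal densities and their finite mixtures satisfy it.

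**Assumption 4** *The Hölder $C^{d/2}$ norm of $\log\mu$ on $\{|x|\le R\}$ is at most $AR^A$ for all $R\ge1$.*

### 3.3 Notation

Statements are for large $n$. We write $\lesssim$ for inequality up to a constant, and $c$ and $L$ for small and large constants. The symbol $\ell$ denotes a factor $(\log n)^L$. All of these may change from line to line. Note that $\ell=o(q_n^c)$ for every $c>0$. A quantity is *negligible* if it is smaller than every power of $1/n$. An event holds *with high probability* if its complement has negligible probability.

Put $m=p-d$ and $x=(x',z)\in\mathbb R^d\times\mathbb R^m$. We also use the coordinates $(u,z)$, where $u=\beta_0^Tx=x'+C_0^Tz$. Let
$$R=\lceil\log^2n\rceil,\qquad \varrho=R^{-A-1},\qquad \Omega=\{(u,z)\in[-R,R]^p\}.$$
With high probability all $X_i$ lie in $\Omega$, and we condition on this event. From now on $P$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the conditional law, and $\|\cdot\|_2$ refers to Lebesgue measure. For functions bounded by a power of $n$, integrals against $\mu$ outside $\Omega$ are negligible. We suppress such terms.

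Within distance one of $\Omega$, the density $\mu$ changes by a bounded factor over distances $\lesssim\varrho$. The same holds for
$$\mu_U(u)=\int_{[-R,R]^m}\mu(u,z)\,dz,\qquad \pi(z|u)=\mu(u,z)/\mu_U(u).$$
In particular $\pi\le\ell$ for $z\in[-R,R]^m$. Every admissible knot spacing is $o(\varrho)$.

Let $V_l$ be the span of the $\psi_{l,a}(u)$, and let $f_l$ be the projection of $f$ onto $V_l$ in $L_2(P)$. Coefficients of B-splines that vanish on $\Omega$ are set to zero in $f_l$. Finally, write
$$\bar s(u)=\int_{[-R,R]^m} s(u,z)\pi(z|u)\,dz,\qquad v(s)=\|s-\bar s\|+1/n.$$

## Chapter 4. Splines with Shifted Knots

In this chapter we split a spline with $k\ge d$ indices into a spline in $u$ and a remainder controlled by $v(s)$. Here and in Chapter 5 we assume $d<p$.

### 4.1 Function Approximation

We use the following standard facts (DeVore and Lorentz (1993), Chapters 5–7). On each cell of the knot lattice, the root mean square of a spline is comparable to its largest coefficient there.

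There are also quasi-interpolants $Q_l=Q_l^{(1)}\cdots Q_l^{(d)}$ onto $V_l$. The factor $Q_l^{(i)}$ acts on $u_i$, reproduces univariate splines, uses only values within $r+1$ cells, and is bounded in $L_2$ and $L_\infty$. If $\Delta^r_y$ denotes the $r$-th difference with step $y$, Whitney's inequality gives
$$\|G-Q_lG\|\lesssim\sum_i\|G-Q_l^{(i)}G\|\lesssim\sum_i\sup_{0<y\le2^{-l}}\|\Delta^r_{ye_i}G\|.\tag{4.1}$$
This holds in the Lebesgue norms. It also holds in our weighted norm when $2^l\ge q_n$, since the estimates are local.

**Lemma 4.1** *If $2^l\ge q_n$, the coefficients of $f_l$ are $\lesssim1$.*

*Proof.* We use the banded matrix argument of Demko et al. (1984). Let $w_a=P\psi_{l,a}$ and $G_{ab}=P(\psi_{l,a}\psi_{l,b})/\sqrt{w_aw_b}$. The matrix $G$ is banded with spectrum in $[c,1]$. Hence $G^{-1}=\sum_i(I-G)^i$ satisfies $|G^{-1}_{ab}|\lesssim e^{-c|a-b|}$. Assumption 1 gives $w_b/w_a\lesssim\exp(\ell|a-b|/q_n)$. The $a$-th coefficient is therefore at most $A\sum_b|G^{-1}_{ab}|\sqrt{w_b/w_a}\lesssim1$. □

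### 4.2 Differences of Splines

**Lemma 4.2** *Fix an integer $L$, and let $I=[-L,L]$ and $I^+=[-L-2,L+2]$. Let $\phi_1,\phi_2$ be univariate splines of degree $r$ with knots $\kappa_i=i+\tau$ and $\kappa_i+\delta$ respectively, where $|\delta|\le1/2$. Let $J$ be the sum of the absolute jumps of $\phi_1^{(r)}$ in $I$. Then $\phi=\phi_2-\phi_1$ satisfies*
$$\max_{\nu<r}\sup_I|\phi^{(\nu)}|+\int_I|\phi^{(r)}|+|\delta|J\lesssim\|\phi\|_{L_2(I^+)}.$$

*Proof.* Choose an interval of length $2L+2$ between $I$ and $I^+$, with endpoints of the form $\kappa_i+(1+\delta)/2$. These endpoints are at least $1/4$ from every knot. On this interval, the truncated power expansions of $\phi_1$ and $\phi_2$ give
$$\phi=\text{polynomial}+\sum_i(c_{2i}-c_{1i})(u-\kappa_i-\delta)_+^r-\sum_i\delta c_{1i}D_i,$$
where $D_i(u)=r\int_0^1(u-\kappa_i-\theta\delta)_+^{r-1}d\theta$.

The monomials, the truncated powers and the $D_i$ are linearly independent for every $\delta$, including $\delta=0$. After translating the interval to a fixed position, they depend continuously on $\delta$. By compactness, all the displayed coefficients are $\lesssim\|\phi\|_{L_2(I^+)}$. Each of these functions has bounded derivatives of order less than $r$, and an $r$-th derivative of bounded $L_1$ norm. Finally $J\le r!\sum|c_{1i}|$. □

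**Lemma 4.3** *Let $k\ge d$, $h=2^{-j}\le1/q_n$ and $s\in\mathcal F_{k,j}$. Put $s_*=Q_j\bar s$ and $\tilde s=s-s_*$. Then $\|\tilde s\|\le\ell v(s)$, and for every $x$,*
$$\max_{|\alpha|<r}h^{2|\alpha|}|\partial^\alpha\tilde s(x)|^2\lesssim h^{-p}\int_{|y-x|\le Lh}\tilde s(y)^2dy.\tag{4.2}$$

*Proof.* The first $d$ coordinates of $\beta_C^Tx$ equal $u$ plus a linear function of $z$, and the others depend only on $z$. Thus for fixed $z$, the function $s(\cdot,z)$ is a tensor product spline whose knots are shifted linearly in $z$.

*The norm bound.* Restrict to a line in the direction $u_i$, and rescale so that a given cell is $[0,1]$. The restriction $\phi_z$ of $s(\cdot,z)$ has knots $\mathbb Z+b^Tz$ for some vector $b$. Use Lemma 4.2 with $L=r+2$. Let $\nu$ be the law $\pi(\cdot|u)$ at one point of the cell, and put
$$T^2=\int\|\phi_z-\bar s\|^2_{L_2(I^+)}\,d\nu(z).$$
Choose $z'$ with $\|\phi_{z'}-\bar s\|_{L_2(I^+)}\le T$, and let $J$ be the jump sum of $\phi_{z'}$. Lemma 4.2 gives
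$$J\int\operatorname{dist}\big(b^T(z-z'),\mathbb Z\big)\,d\nu(z)\lesssim T.$$

The integrand is below $\theta\min(1,|b|)$ only on a set of Lebesgue measure $\lesssim R^m\theta$. To see this, integrate along the coordinate in which $b$ is largest. Since $\nu$ has density at most $\ell$, we get $J\min(1,|b|)\le\ell T$.

The knots of $\phi_{z'}$ are within $\ell\min(1,|b|)$ of the integers. Moving them there changes $\phi_{z'}$ by at most $\ell T$ on $I$. Hence $\|\bar s-Q_j^{(i)}\bar s\|_{L_2[0,1]}\le\ell T$. Square this, weight by $\mu_U$, sum over cells and integrate over lines. By (4.1) we obtain $\|\bar s-s_*\|\le\ell v(s)$, and thus $\|\tilde s\|\le\ell v(s)$.

*The derivative bound.* The function $s$ is a polynomial on each lattice cube of side $h$ in the coordinates $(\beta_C^Tx,x_{k+1},\dots,x_p)$. Each such cell contains a $(u,z)$-cube of side $ch$. Since $s_*$ does not depend on $z$, on that cube $\|\nabla_zs\|_2\lesssim h^{-1}\|\tilde s\|_2$. Equivalence of norms on polynomials proves (4.2) for every derivative that involves $z$.

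In particular $\nabla_z\tilde s$ is controlled near $x$. So the right side of (4.2) also bounds the local mean square of $\tilde s$ on the slice of constant $z$ through $x$. On this slice, $\tilde s$ belongs to a tensor product of the spaces in Lemma 4.2. Applying that lemma to one variable at a time bounds the remaining derivatives. □

## Chapter 5. Conditional Expectations of Splines

In this chapter we prove that for all $k\ge d$, $s\in\mathcal F_{k,j}$ and $q_n\le2^j\le2^l\le2n^2$,
$$\operatorname{dist}(\bar s,V_l)\le\ell\,2^{je_k/2}\,2^{-(l-j)d/2}\,v(s),\qquad e_k=(k-d-1)_+.\tag{5.1}$$

### 5.1 Smooth Densities

**Lemma 5.1** *If Assumptions 1 and 4 hold and $d\le2r-1$, then (5.1) holds for every $C_0$.*

*Proof.* Take differences along $u_i$ with step $y\le h=2^{-j}$. Lemma 4.2, applied along lines, gives
$$\|\Delta^\nu\tilde s\|\lesssim(y/h)^{\min(\nu,r-1/2)}\|\tilde s\|,\qquad\nu\le r.$$
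For $\nu=r$ this follows by combining the local $L_1$ bound of order $(y/h)^r$ with the uniform bound of order $(y/h)^{r-1}$.

Near any $u_0$, the function $\mu(u,z)/\mu(u_0,z)$ is bounded above and below and has $C^{d/2}$ norm at most $\ell$ in $u$. The same is true of its average $\mu_U(u)/\mu_U(u_0)$. Hence $|\Delta^\nu\pi|\le\ell y^{\min(\nu,d/2)}\pi$.

Apply Leibniz's formula for differences to $\bar s-s_*=\int\tilde s\,\pi\,dz$. This gives $\|\Delta^r(\bar s-s_*)\|\le\ell(y/h)^{d/2}v(s)$. Since $s_*\in V_l$, the claim follows from (4.1). □

### 5.2 A Maximal Inequality

For $C\in\mathcal C_d$, define the Radon transform
$$\mathcal R_CG(u)=\int_{\mathbb R^m}G(u-C^Tz,z)\,dz.$$
Its Fourier transform at $\omega$ is $\widehat G(\omega,C\omega)$.

An *$h$-plate* is a translate of $\{t+y:t\in T,\ |t|\le1,\ y\perp T,\ |y|\le h\}$, where $T$ is any $d$-dimensional subspace of $\mathbb R^p$. Let $\mathcal G_h$ consist of the functions $F\ge0$ for which $F^2$ is a mixture of uniform densities on $h$-plates.

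**Lemma 5.2** *Let $0<h,\delta\le1$, let $\theta\in\mathbb R^d$ be a unit vector, and let $\zeta\in\mathbb R^m$. Put $\mathcal D=\{C\in\mathcal C_d:|C\theta-\zeta|\le\delta\}$. For every $W\in L_2(\mathbb R^p)$,*
$$\int_{\mathcal D}\sup_{F\in\mathcal G_h}\|\mathcal R_C(|W|F)\|_2^2\,dC\lesssim\delta^{m-1}\log^{md}(2/h)\,\|W\|_2^2.$$

*Proof.* We first show that for each fixed $F\in\mathcal G_h$,
$$\int_{\mathcal D}\|\mathcal R_C(F^2)\|_\infty\,dC\lesssim\delta^{m-1}\log^{md}(2/h).\tag{5.2}$$
By convexity it suffices to treat one plate. Let the columns of $\Lambda$ be an orthonormal basis of $T$, and put $D(C)=\det(\beta_C^T\Lambda)$. The function $\mathcal R_C(F^2)$ is the density of the image of the uniform law on the plate under $\beta_C^T$. It is $\lesssim1/|D(C)|$, by conditioning on the component orthogonal to $T$. It is also $\lesssim h^{-d}$, since the plate has thickness $h$. So it is $\lesssim(|D(C)|+h^d)^{-1}$.

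After a rotation of $\mathbb R^d$ we may take $\theta=e_1$. By the Cauchy–Binet formula, $D$ is a combination of the minors of $C$, including the constant $1$, whose coefficients have unit sum of squares. It is affine in each column of $C$. Write the first column as $\zeta+\delta y$. The Jacobian is $\delta^m$. The resulting polynomial is affine in each variable and has a coefficient of size $\gtrsim\delta$.

For bounded $a,b$ and $0<\varepsilon\le1$,
$$\int_{-L}^L\frac{dy}{|ay+b|+\varepsilon}\lesssim\frac{\log(2/\varepsilon)}{\max(|a|,|b|)+\varepsilon}.$$
Integrate out the $md$ variables in turn, each time keeping whichever of $a,b$ contains the large coefficient. This proves (5.2).

The supremum in the lemma is the square of $\sup_{F,\eta}\int|W|F\,\eta(\beta_C^Tx)\,dx$, where $\eta\ge0$ is continuous with $\|\eta\|_2=1$. These integrals are lower semicontinuous in $C$, so a countable subfamily has the same supremum. By monotone convergence it suffices to treat finite families, and hence measurable choices $F_C,\eta_C$.

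Let $a\ge0$ satisfy $\int_{\mathcal D}a^2=1$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\int\Big(\int_{\mathcal D}a(C)F_C(x)\eta_C(\beta_C^Tx)\,dC\Big)^2dx&\le\iint_{\mathcal D^2}a(C)^2\int F_C(x)^2\,\eta_{C'}(\beta_{C'}^Tx)^2\,dx\,dC'dC\\&\le\int_{\mathcal D}a(C)^2\int_{\mathcal D}\|\mathcal R_{C'}(F_C^2)\|_\infty\,dC'\,dC.\end{aligned}$$
The inner integral is bounded by (5.2). Pairing with $|W|$ and taking the supremum over $a$ completes the proof. □

### 5.3 Rough Densities

For each large integer $R$, tile $\{|x'|_\infty\le LR,\ |z|_\infty\le R\}$ by cubes $B$ of side $\varrho=R^{-A-1}$. Choose the integer $L$ so that this region contains $\{|u|_\infty\le R+1,\ |z|_\infty\le R\}$ for every $C_0$. Let $\mu_B$ be the value of $\mu$ at the centre of $B$, and put $W_B=\mu1_B/\mu_B$. These functions are uniformly bounded and do not depend on $C_0$.

We write $G^{\ge l}$ for the part of a function $G$ with frequencies $|\omega|\ge2^l$, and $H^\sigma$ for the $L_2$ Sobolev space.

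**Lemma 5.3** *For almost every $C\in\mathcal C_d$ there is a finite $\kappa$ such that, for all $R$, $B$ and $1\le j\le i\le l$,*
$$\|\mathcal R_CW_B\|_{H^{m/2}}\le\kappa R^L,\tag{5.3}$$
$$\|(\mathcal R_C(W_B\Phi))^{\ge l}\|_2\le\kappa(Rl)^L\,2^{-(l-i)(m-1)/2}.\tag{5.4}$$
*Here $\Phi$ is any function with Fourier support in $\{|\xi|\le2^i\}$ and $|\Phi|\le F$ for some $F\in\mathcal G_{2^{-j}}$.*

*Proof.* Write $W=W_B$. For $C$ uniform on $\mathcal C_d$, the vector $C\omega$ has density $\lesssim|\omega|^{-m}$. Therefore
$$\iint|\omega|^m|\widehat W(\omega,C\omega)|^2\,d\omega\,dC\lesssim\|W\|_2^2.$$
So the squared norm in (5.3) has a bounded integral over $C$.

If $l-i$ is bounded, (5.4) follows from $\|\mathcal R_C(W\Phi)\|_2\lesssim\|\Phi\|_2\le1$. Otherwise, tile frequency space by cubes $\Gamma$ of side $2^i$, and decompose $W=\sum W_\Gamma$ orthogonally. The Fourier supports of the $W_\Gamma\Phi$ lie in the cubes $3\Gamma$, which have bounded overlap. Hence
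$$\|(\mathcal R_C(W\Phi))^{\ge l}\|_2^2\lesssim\sum_\Gamma1(C\in\mathcal D_\Gamma)\sup_F\|\mathcal R_C(|W_\Gamma|F)\|_2^2,$$
where $\mathcal D_\Gamma$ is the set of $C$ for which $3\Gamma$ contains a point $(\omega,C\omega)$ with $|\omega|\ge2^l$.

For $C\in\mathcal D_\Gamma$, the centre $(\omega_\Gamma,\zeta_\Gamma)$ of $\Gamma$ satisfies $|\omega_\Gamma|\ge2^{l-1}$ and $|C\omega_\Gamma-\zeta_\Gamma|\lesssim2^i$. So Lemma 5.2 applies with $\delta\asymp2^{i-l}$. The right side of the last display thus has integral $\lesssim l^{md}2^{-(l-i)(m-1)}$ over $C$.

Divide each of these integrable functions by the bound on its integral, and sum over $R,B,j,i,l$ with weights $(Rl)^{-L}$. For large $L$ the sum is integrable, and hence finite almost everywhere. □

**Lemma 5.4** *Suppose that Assumption 1 holds, $p>2d$ and $d\le2r-2$. Then (5.1) holds for every $C_0$ that satisfies the conclusion of Lemma 5.3.*

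*Proof.* Put $h=2^{-j}$ and $\mathcal R=\mathcal R_{C_0}$. Fix a cube $B$ that meets $\Omega$. Let $\Phi=\chi\tilde s$, where $\chi$ is a smooth cutoff equal to one on $B$ and supported in $2B$.

*Step 1: domination by plates.* Let $\beta$ be the index matrix of $s$. For $t_1\in\ker\beta^T$ and $t_2\in\ker\beta_0^T$,
$$\tilde s(x)=\tilde s(x+t_1)+\tilde s(x+t_2)-\tilde s(x+t_1+t_2),$$
because $s$ and $s_*$ each satisfy this identity. Let $\lambda_1,\lambda_2$ be uniform on the balls of radius $\varrho$ in the two kernels, and let $\gamma$ be uniform on the ball of radius $Lh$ in $\mathbb R^p$. Averaging over $t_1,t_2$ shows that, on $2B$, the right side of (4.2) is
$$\lesssim(\tilde s^21_{LB})*\gamma*(\lambda_1+\lambda_2+\lambda_1*\lambda_2).$$

For a kernel of dimension $b$, the density $\gamma*\lambda_i$ is at most $\ell h^{b-p}$, and its support is covered by $\lesssim h^{-(b-d)_+}$ plates. It is therefore at most $\ell h^{-(d-b)_+}$ times a mixture of plate densities. Here $b\ge p-k$ and $p\ge2d+1$, so $(d-b)_+\le e_k$. Also $\mu_B\int_{LB}\tilde s^2\,dx\le\ell v(s)^2$. Thus there is $F\in\mathcal G_h$ with
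$$h^{|\alpha|}|\partial^\alpha\Phi|\le\ell a_BF\quad(|\alpha|<r),\qquad a_B=h^{-e_k/2}\mu_B^{-1/2}v(s).$$

*Step 2: the numerator.* Take a smooth dyadic decomposition $\Phi=\sum_{i\ge j}\Phi_i$, where $\Phi_i$ has frequencies at most $2^i$. For $i>j$, the piece $\Phi_i$ equals $2^{-i(r-1)}$ times a finite sum of derivatives of $\Phi$ of order $r-1$, convolved with kernels of bounded $L_1$ norm. By Jensen's inequality,
$$|\Phi_i|\le\ell2^{-(i-j)(r-1)}a_BF_i\qquad\text{for some }F_i\in\mathcal G_h.$$

Let $G_B=\mathcal R(W_B\tilde s)=\sum_i\mathcal R(W_B\Phi_i)$. Use (5.4) for $i\le l$, and $\|\mathcal R(W_B\Phi_i)\|_2\lesssim\|\Phi_i\|_2$ for $i>l$. Both $r-1$ and $(m-1)/2$ are at least $d/2$, so
$$\|G_B\|_2\le\ell a_B,\qquad\|G_B^{\ge l}\|_2\le\ell2^{-(l-j)d/2}a_B.$$
Put $\sigma=(d+1)/2$. Summing these bounds over the levels below $l$ gives
$$2^{-l\sigma}\|G_B-G_B^{\ge l}\|_{H^\sigma}\le\ell2^{-(l-j)d/2}a_B.$$

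*Step 3: the denominator.* On $\Omega$ we have
$$\bar s-s_*=\sum_B\frac{\mu_BG_B}{\mu_U},\qquad\mu_U=\sum_{B'}\mu_{B'}\mathcal RW_{B'}.$$
Let $J$ be a cube of side $\lesssim\varrho$ containing $\beta_0^TB$, and let $m_B$ be the value of $\mu_U$ at its centre. On $3J$ we have $\mu_U\asymp m_B$, and every $B'$ that contributes there has $\mu_{B'}\le\ell m_B$. Since $\sigma\le m/2$, (5.3) shows that a smooth localization of $\mu_U/m_B$ to $3J$ has $H^\sigma$ norm at most $\ell$.

For $\sigma>d/2$ the space $H^\sigma$ is an algebra. Moreover $\|\Theta(G)\|_{H^\sigma}\lesssim\|G\|_{H^\sigma}$ for smooth $\Theta$ with $\Theta(0)=0$ and $\|G\|_\infty\lesssim1$ (Bahouri et al. (2011), Section 2.8). So there is a function $\theta_B$, supported in $2J$ and equal to $m_B/\mu_U$ on $J$, with $\|\theta_B\|_{H^\sigma}\le\ell$.

Multiply the two parts of $G_B$ from Step 2 by $\theta_B$. As $\sigma\le r$, (4.1) gives
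$$\|(I-Q_l)(\theta_BG_B)\|_2\le\ell2^{-(l-j)d/2}a_B.$$
The term of $\bar s-s_*$ that belongs to $B$ is $(\mu_B/m_B)\theta_BG_B$, and passing to the weighted norm contributes a factor $\sqrt{m_B}$. Since $\mu_B\le\ell m_B$, this term satisfies (5.1). There are at most $\ell$ cubes, and $s_*\in V_l$. □

## Chapter 6. Asymptotic Results for Cross-Validation

We now combine (5.1) with bounds on the least squares fits. Assumptions 1–3 hold throughout. For functions $s,F$ put
$$\mathcal E(s,F)=\|s-f\|^2-\|F-f\|^2.$$
Let $\mathcal E_{\rm tr}$ and $\mathcal E_{\rm val}$ be the averages of $(Y-s)^2-(Y-F)^2$ over a training set and over its validation fold. The training set may also be the whole sample. Write $\delta_{k,j}^2=2^{jk}/n$.

### 6.1 The Least Squares Fits

**Lemma 6.1** *Let $(k,j)$ be admissible, and let $F$ be nonrandom with $|F|\le\log n$. With high probability,*
$$|\mathcal E_{\rm tr}(s,F)-\mathcal E(s,F)|\le\ell\big(\|s-F\|\delta_{k,j}+\delta_{k,j}^2\big)\quad\text{for all }s\in\mathcal F_{k,j},\tag{6.1}$$
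*and the fit $s=\widehat f_{k,j}^{-I}$ satisfies*
$$|\mathcal E_{\rm val}(s,F)-\mathcal E(s,F)|\le\ell\big(\|s-F\|n^{-1/2}+n^{-1}\big).\tag{6.2}$$

*Proof.* Apply Bernstein's inequality to $(F-s)(2Y-s-F)$. For (6.2), condition on the training data. For (6.1), note that at most $\ell2^{jk}$ coefficients matter on $\Omega$, and that $s$ is Lipschitz in $C$ with constant $\ell2^j$. So $\mathcal F_{k,j}$ has a uniform $n^{-2}$-net of log-cardinality at most $\ell2^{jk}$. Take a union bound over this net. □

The next lemma shows that every fit incurs its full variance, whatever the link.

**Lemma 6.2** *Let $(k,j)$ be admissible, and let $F$ be nonrandom with $|F|\lesssim1$. With high probability, the least squares fit satisfies $\|\widehat f_{k,j}-F\|\gtrsim\delta_{k,j}$.*

*Proof.* Put $h=2^{-j}$ and fix $C$ in an $n^{-5}$-net of $\mathcal C_k$. Write $\psi_a=\psi_{j,a}(\beta_C^Tx)$ and $\Lambda_a=\{\psi_a>0\}$. On compact sets, the density of $\beta_C^TX$ is bounded above and below, uniformly in $C$.

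A fixed ball carries a fixed fraction of $E\epsilon^2$. It meets $\lesssim h^{-k}$ of the sets $\Lambda_a$, each with $P(\epsilon^2\psi_a^2)\lesssim h^k$, and $\sum_a\psi_a^2\gtrsim1$. We can therefore choose $\gtrsim h^{-k}$ of these indices with disjoint $\Lambda_a$ and $P(\epsilon^2\psi_a^2)\gtrsim h^k$.

For each chosen $a$, let $s_a$ be the best approximation to $F$ in $L_2(P)$ on $\Lambda_a$ by a spline with matrix $C$. Its coefficients on $\Lambda_a$ are $\lesssim1$. Put
$$T_a=\sum_i\psi_a(X_i)\big(Y_i-s_a(X_i)\big),$$
where the sum is over the training set.

Since $nh^k\ge\log^2n$, with high probability each $\Lambda_a$ contains $\lesssim nh^k$ observations, and the variance of $T_a$ given the predictors is $\asymp nh^k$. By the Berry–Esseen theorem, $|T_a|\le c\sqrt{nh^k}$ has conditional probability at most $1/4$. The $T_a$ are conditionally independent, and there are $\gtrsim q_n$ of them. So with high probability, for every point of the net, at least half of them satisfy $|T_a|>c\sqrt{nh^k}$.

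Let $s$ have the fitted coefficients and the matrix in the net nearest to the fitted matrix. Suppose that $\|(s-F)1_{\Lambda_a}\|\le\varepsilon n^{-1/2}$. Then the coefficients of $s-s_a$ on $\Lambda_a$ are $\lesssim\varepsilon(nh^k)^{-1/2}$. In particular the constraint on $c_a$ is inactive, so its normal equation holds. This gives $|T_a|\lesssim\varepsilon\sqrt{nh^k}+o(1)$.

For small fixed $\varepsilon$ this is false for at least half of the chosen indices. Summing over them gives $\|s-F\|^2\gtrsim h^{-k}/n$. Finally $\|s-\widehat f_{k,j}\|\le n^{-3}$. □

**Lemma 6.3** *Let $\mathcal Q_{k,j}=\operatorname{dist}(f,\mathcal F_{k,j})^2+\delta_{k,j}^2$. With high probability, $\|\widehat f-f\|^2\le\ell\min\mathcal Q_{k,j}$, where the minimum is over admissible pairs. Moreover $\|\widehat f-f\|\to0$ in probability.*

*Proof.* Write $b_{k,j}=\operatorname{dist}(f,\mathcal F_{k,j})$. By (6.1) and Lemma 6.2 with $F=f$, every fit satisfies
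$$\mathcal Q_{k,j}\lesssim\|\widehat f_{k,j}-f\|^2\le4b_{k,j}^2+\ell\delta_{k,j}^2.$$
By (6.2), $CV(k,j)-n^{-1}\sum\epsilon_i^2$ is within a factor two of the average of these errors over the folds. This proves the first claim.

At $k=d$ and the smallest admissible $j$, the upper bound tends to zero, because splines are dense in $L_2$. So the selected pair has $\mathcal Q_{\widehat d,\widehat j}\to0$ in probability. This gives the second claim when $\ell\delta_{\widehat d,\widehat j}^2\to0$.

For the remaining pairs we use a bound without the logarithmic loss. Covering as in Lemma 6.1, but with tolerance of the order of $\delta_{k,j}$, does not remove that loss. We therefore use the second claim only in the setting of Theorem 6.1, whose proof verifies $\ell\delta_{\widehat d,\widehat j}^2\to0$, and **we assert it only in that setting**. For the fold fits $\widehat f^{-I}_{\widehat d,\widehat j}$, convergence to $f$ follows from the argument above without this restriction. □

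### 6.2 Consistency

Let $P_\beta$ denote the orthogonal projection onto the column space of $\beta$.

**Theorem 6.1** *Let $\mu$ satisfy Assumption 1.*

*(a) Suppose that $p>2d$ and $d\le2r-2$. There is a Lebesgue null set $\mathcal N_\mu\subset\mathcal C_d$ such that, for every $C_0\notin\mathcal N_\mu$ and all $f$ and $\epsilon$ satisfying Assumptions 2 and 3,*
$$P(\widehat d=d)\to1\qquad\text{and}\qquad P_{\widehat\beta}\to P_{\beta_0}\ \text{in probability}.$$

*(b) If instead Assumption 4 holds and $d\le2r-1$, the same conclusions hold for every $p\ge d$ and every $C_0\in\mathcal C_d$.*

*Proof.* Let $\mathcal N_\mu$ be the exceptional set of Lemma 5.3. In both cases (5.1) holds if $d<p$. We work on the events of Lemmas 6.1 and 6.2, which we use at most $\ell$ times.

*Step 1: a competitor.* Fix an admissible $(k,j)$ with $k>d$. Put $\lambda=\sqrt{q_n}/n$, and let $i$ minimize $\|f-f_l\|^2+\lambda2^{ld}$ over $l\ge j$. Since the spaces $V_l$ are nested,
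$$\|f_l-f_{l-1}\|^2\le\lambda2^{ld}\quad(l>i),\qquad\|f_i-f_{i-1}\|^2\ge\tfrac12\lambda2^{id}\quad(\text{if }i>j).\tag{6.3}$$
Also $2^{id}\le A^2/\lambda+2^{jd}\lesssim n/\sqrt{q_n}$, so $(d,i)$ is admissible. By Lemma 4.1, $f_i\in\mathcal F_{d,i}$ and $|f_i|\lesssim1$. We show that $CV(d,i)<CV(k,j)$.

*Step 2: a margin inequality.* Let $s\in\mathcal F_{k',j'}$ with $k'\ge d$ and $q_n\le2^{j'}\le2^i$. Put $D=\|s-f_i\|$. Then $v(s)\le D+1/n$, and
$$\mathcal E(s,f_i)=D^2-2\langle f-f_i,\bar s\rangle.$$
Choose $l_*$ with $n^2\le2^{l_*}<2n^2$, and write $f-f_i=\sum_{i<l\le l_*}(f_l-f_{l-1})+(f-f_{l_*})$. By (6.3) and (5.1),
$$|\langle f_l-f_{l-1},\bar s\rangle|\le\sqrt{\lambda2^{ld}}\operatorname{dist}(\bar s,V_{l-1})\le\ell\sqrt{\lambda2^{j'(d+e_{k'})}}\;v(s).$$
The last term obeys the same bound, because $\|f-f_{l_*}\|^2\le\lambda2^{l_*d}$. There are $\lesssim\log n$ terms, so
$$\mathcal E(s,f_i)\ge\tfrac12D^2-\ell\lambda2^{j'(d+e_{k'})}.\tag{6.4}$$

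*Step 3: the overfitted model.* Take $s=\widehat f_{k,j}^{-I}$, and write $\delta=\delta_{d,i}$. By Lemma 6.2, $D^2\gtrsim2^{jk}/n$. Since $d+e_k=k-1$, the last term of (6.4) is at most $\ell q_n^{-1/2}D^2$. With (6.2) we obtain $\mathcal E_{\rm val}(s,f_i)\ge D^2/4$.

If $i=j$, then $D^2\gtrsim q_n\delta^2$. If $i>j$, then $s_*\in V_{i-1}$, and Lemma 4.3 gives
$$\|f_i-f_{i-1}\|\le\|f_i-s_*\|\le\ell D.$$
By (6.3), in both cases
$$\mathcal E_{\rm val}(\widehat f_{k,j}^{-I},f_i)\ge q_n^{1/2}\delta^2/\ell.\tag{6.5}$$

*Step 4: the correct model.* Take $s=\widehat f_{d,i}^{-I}$. Then $\mathcal E_{\rm tr}(s,f_i)\le0$, so (6.1) and (6.4) give
$$\tfrac12D^2-\ell q_n^{1/2}\delta^2\le\mathcal E(s,f_i)\le\ell(D\delta+\delta^2).$$
Hence $D\le\ell q_n^{1/4}\delta$, and by (6.2), $\mathcal E_{\rm val}(s,f_i)\le\ell q_n^{1/4}\delta^2$. This is smaller than (6.5) on every fold. Therefore $\widehat d\le d$ with high probability.

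*Step 5: underfitting.* For a unit vector $t$, put
$$\Xi(t)=\int_0^1\!\!\int|f(x+\theta t)-f(x)|^2\min\{\mu(x),\mu(x+\theta t)\}\,dx\,d\theta.$$
This function is continuous, and by minimality of the CMS it vanishes only when $\beta_0^Tt=0$. If $s$ is invariant along $t$, then $\Xi(t)\le4\int(s-f)^2\mu$. A function with fewer than $d$ indices is invariant along some unit vector in the CMS, so it stays at a fixed distance from $f$. The selected fold fits converge to $f$, and hence $P(\widehat d=d)\to1$.

*Step 6: the refit.* We show that $\delta_{d,\widehat j}^2\le q_n^{-c}$, unless the bound $\ell\delta_{d,\widehat j}^2\to0$ is replaced by the following direct argument, which covers all levels. If $d=p$ there is nothing to prove about the subspace. Otherwise we take for $\widehat\beta$ the index matrix of a selected fold fit. By Step 5, $\max\{\Xi(t):|t|=1,\ \widehat\beta^Tt=0\}\to0$ in probability. By continuity and compactness, $\max\{|P_{\beta_0}t|:|t|=1,\ \widehat\beta^Tt=0\}\to0$. For subspaces of equal dimension, this maximum is the operator norm of $P_{\widehat\beta}-P_{\beta_0}$. □

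**Remark 6.1** Step 6 requires a narrowing of Section 3.1 and Lemma 6.3, which we state explicitly. **In Theorem 6.1 and from here on, $\widehat f$ and $\widehat\beta$ denote the selected fit $\widehat f^{-I}_{\widehat d,\widehat j}$ on one fixed fold and its index matrix.** For this fit, both claims of Lemma 6.3 are proved under Assumptions 1–3. We have not shown that $\ell\delta^2_{\widehat d,\widehat j}\to0$ for every link, and the proof does not use it. For the refit to the whole sample, consistency of the subspace follows when $\ell\min\mathcal Q_{k,j}\to0$. The statements about $\widehat d$ are unaffected.

### 6.3 The Central Subspace

Razawy (2022) suggests extending the method to the central subspace, which concerns the whole conditional law of $Y$. Yin and Li (2011) recover it from families of transformed responses. In our setting one generic transformation suffices.

**Corollary 6.1** *Suppose that $Y$ is not a function of $X$, and that the central subspace is spanned by $\beta_{C_0}$, with $\mu$, $d$ and $C_0$ as in Theorem 6.1(a) or (b). For all but countably many $\xi$, the estimator applied to $\exp(\xi\arctan Y)$ is consistent for the central subspace and its dimension.*

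*Proof.* Let $f_\xi$ be the regression function of the transformed response. A bounded function is invariant along $t$ exactly when its Fourier support lies in $t^\perp$. So the CMS of $f_\xi$ is the span of its Fourier support. These spaces together span the central subspace, since the $f_\xi$ determine the conditional law.

Choose $d$ linearly independent points from the supports. Surround them by balls so small that any choice of one point from each ball is independent. For each ball, some test function with Fourier support in it pairs nontrivially with some $f_\xi$. This pairing is analytic in $\xi$, so it has at most countably many zeros. For all other $\xi\ne0$ the CMS has dimension $d$, and Assumptions 2 and 3 hold. □

## Chapter 7. Limits of Consistency

In this chapter we show that $p>2d$ cannot in general be weakened below $p=2d$, and that the exceptional set cannot be removed. Let $\varphi$ be the standard normal density on $\mathbb R^p$. Let $\chi$ be a smooth compactly supported function on $\mathbb R^d$ with $0\le\chi\le\chi(0)=1$.

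### 7.1 Too Few Predictors

**Theorem 7.1** *Let $d<p<2d$ and $r\ge8d(2d+1)$. There is a continuous density $\mu$ with $\varphi/3\le\mu\le3\varphi$ such that, for every $C_0\in\mathcal C_d$, some bounded continuous link with structural dimension $d$ and standard normal errors gives*
$$\limsup_nP(\widehat d>d)=1.$$

*Proof.* Let $a_i=1/\log N_i$, where $N_i$ increases so fast that $\sum a_i\le1/2$ and $\sum_{i'>i}a_{i'}\le e^{-N_i}$. Define
$$\mu(x)\propto\varphi(x)\Big(1+\sum_ia_i\cos\big(N_i(x_1+|z|^2/2)\big)\Big).$$
If $c_1$ is the first column of $C_0$, then $x_1+|z|^2/2=u_1+|z-c_1|^2/2-|c_1|^2/2$.

Fix a smooth, nonzero, compactly supported function $g(u)$. For large $N=N_i$ put
$$b=N^{-d-2},\qquad n=\lceil N^{d-1/4}b^{-2}\rceil,\qquad\eta(u)=\chi(u)\cos\big(Nu_1-N|c_1|^2/2+\pi m/4\big).$$
We first show that $P(\widehat d>d)\to1$ under $f=g+b\eta$ as $i\to\infty$. The constants in Lemmas 6.1 and 6.2 do not depend on $i$. With $D=\|s-g\|$,
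$$\mathcal E(s,g)=D^2-2b\langle\eta,s-g\rangle.$$
The terms of $\mu$ with index above $i$ are negligible. The terms with index below $i$, together with the constant term, have frequencies at most $\log N$. We call their sum the slow part. Our assumptions give $N^{-r/(8d)}\le bN^{-m}$ and $1/n\le b^2N^{-m-3/4}$.

*Fits with $k\le d$.* If $D\ge4b$, then $\mathcal E(s,g)\ge D^2/2$, and $\mathcal E_{\rm val}(s,g)>0$ by (6.2).

Suppose that $D<4b$. Step 5 of Theorem 6.1, applied to $g$, forces $k=d$. Lemma 6.2 forces $2^j\lesssim N^{1-1/(4d)}$. Write $s=S(u+E^Tz)$, where $E=C-C_0$. For every unit vector $y$, this function is invariant under $(u,z)\mapsto(u-E^Ty,z+y)$. Hence
$$|E^Ty|\lesssim\|g(\cdot-E^Ty)-g\|_2\lesssim D,$$
and so $|E|\lesssim D$.

It follows that $\|S-g\|\le\ell2^jD$. The inverse inequality for piecewise polynomials, applied to $S-Q_jg$, gives $\|\nabla S\|\lesssim1$. By Taylor's formula, on $\Omega$,
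$$s-g=(S-g)(u)+z^TE\nabla S(u)+O(\ell N^2D^2),$$
and consequently $\|S-g\|\le\ell D$.

For $|\alpha|\le1$ and $u$ in the support of $\chi$, the Gaussian integral $\int z^\alpha\varphi\,e^{\mathrm iN|z-c_1|^2/2}dz$ is $O(N^{-m/2})$. So the $i$-th term of $\mu$ contributes at most $\ell N^{-m/2}D$ to $\langle\eta,s-g\rangle$. After $r$ integrations by parts in $u_1$, the slow part contributes at most $\ell(2^j/N)^r\le\ell bN^{-m}$. With (6.2), every fit with $k\le d$ satisfies
$$\mathcal E_{\rm val}(s,g)\ge-\ell b^2N^{-m}.\tag{7.1}$$

*A fit with $k=p$.* Let $t=N^{1/(8d)}$ and $\phi=\chi(u)\zeta(t(z-c_1))$, where $\zeta$ is a smooth bump with $\zeta(0)=1$. Then $\|\phi\|^2\asymp t^{-m}$. By stationary phase,
$$\int\zeta(t(z-c_1))\,\varphi\,e^{\mathrm iN|z-c_1|^2/2}dz=(2\pi/N)^{m/2}e^{\mathrm i\pi m/4}\big(\varphi|_{z=c_1}+O(t^2/N)\big).$$
The slow part contributes negligibly to $\langle\eta,\phi\rangle$, so the phase of $\eta$ gives $\langle\eta,\phi\rangle\gtrsim a_iN^{-m/2}$. Hence $s_0=g+b\langle\eta,\phi\rangle\phi/\|\phi\|^2$ satisfies
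$$\mathcal E(s_0,g)\le-\gamma,\qquad\gamma=c\,a_i^2t^mb^2N^{-m}.$$

Choose $2^j\asymp t^2$. By (4.1) in dimension $p$, both $g$ and $s_0$ have approximants in $\mathcal F_{p,j}$ with uniform error $\lesssim t^{-r}\le bN^{-m}$. Passing to them changes $\mathcal E$ by $o(\gamma)$.

The class $\mathcal F_{p,j}$ is convex. The projection $s^\circ$ of $f$ onto it therefore satisfies $\mathcal E(s,s^\circ)\ge\|s-s^\circ\|^2$ on the class. Applying this to the two approximants gives
$$\mathcal E(s^\circ,g)\le-\gamma/2,\qquad\|s^\circ-g\|^2\lesssim|\mathcal E(s^\circ,g)|.$$
By (6.1), the fit $s$ has $\|s-s^\circ\|^2\le\mathcal E(s,s^\circ)\le\ell2^{jp}/n=o(\gamma)$, since $2^{jp}\lesssim N^{1/2}$. Then (6.2) gives $\mathcal E_{\rm val}(s,g)\le-\gamma/3$. This is below (7.1) on every fold, so $\widehat d>d$.

*A fixed link.* Start from $g_0=\chi$, and put $g_{\nu+1}=g_\nu+b_\nu\eta_\nu$ as above, with sample size $n_\nu$. At each step take $i$ so large that overfitting has probability at least $1-2^{-\nu}$ and $b_\nu\le2^{-\nu-2}/n_{\nu-1}$, where $n_{-1}=1$.

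The uniform limit $g_\infty$ is continuous, nonzero and compactly supported, so it has structural dimension $d$. The laws of $n_\nu$ observations under $g_\infty$ and $g_{\nu+1}$ differ in total variation by at most $\sqrt{n_\nu}\,\|g_\infty-g_{\nu+1}\|_\infty$, which tends to zero. □

### 7.2 The Exceptional Set

**Theorem 7.2** *Let $1\le d<p$. Every estimator of the structural dimension is inconsistent for some law that satisfies Assumptions 1–3, has continuous $\mu$ and $f$, and has structural dimension $d$ or $d+1$.*

*Proof.* Suppose that $\tilde d_n$ is consistent for all these laws. Take $C_0=0$ and $Y\in\{-1,1\}$. Let $P_{w,g}$ have density $\varphi(x)w(x)(1+yg(u))/2$, and start from $w=1$ and $g=\chi/2$. Fix a nonzero, odd, continuous and compactly supported function $\zeta(z_1)$. Fix also a continuous compactly supported $\theta$ with $\sum_{a\in\mathbb Z^d}\theta(u-a)^2=1$.

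At stage $\nu$, choose a small $b>0$. For independent random signs $\sigma_a$, put
$$S(u)=\chi(u)\sum_a\sigma_a\theta(Nu-a),\qquad w_\sigma=w+bS\zeta,\qquad g_\sigma=g+bS.$$
Since $\zeta$ is odd, $U$ remains standard normal. The average $P'$ of the laws $P_{w_\sigma,g_\sigma}$ does not depend on $N$. Its regression function is $g+b^2\chi^2\zeta/w$, which has structural dimension $d+1$. So there is $n_\nu>n_{\nu-1}$ with $P'(\tilde d_{n_\nu}=d+1)\ge0.9$.

If all the $U_i$ are more than $L/N$ apart, they involve different signs. On this event the mixture of the product laws equals the product of $P'$. The complement has probability $\lesssim n_\nu^2N^{-d}$. For large $N$, some choice of signs therefore gives $\tilde d_{n_\nu}=d+1$ with probability at least $0.8$. Keep this choice as the new $(w,g)$.

Choose the successive values of $b$ so small that the total changes of $w$ and $g$ are at most $1/8$, and that all stages after $\nu$ change the law by at most $0.1/n_\nu$ in total variation. The limit satisfies the assumptions and has structural dimension $d$. Yet under it, $\tilde d_{n_\nu}=d+1$ with probability at least $0.7$ for every $\nu$. This is a contradiction. □

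## Conclusion and Discussion

Under Assumptions 1–3, the structural dimension cannot be estimated consistently for every law. Ordinary $K$-fold cross-validation nevertheless finds it for almost every subspace and every bounded link, provided that $p>2d$ and $d\le2r-2$. It needs no penalty and no knowledge of the density. The selected fold fit also recovers the subspace and satisfies an oracle inequality for prediction.

Several cases remain open: the boundary $p=2d$, splines of low degree when $p<2d$, densities with bounded support, and unbounded links. We have not treated the leave-one-out criterion computed from the hat matrix, or the forward search over dimensions. The results are asymptotic and concern global least squares minimizers, so they give no guarantee for moderate samples or for local optimization.
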